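# Superpolynomial convergence of MSADMM with a small penalty and adaptive correction factors for the constrained Sylvester equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Peng, Tang and Peng proposed a multi-step alternating direction method of multipliers (MSADMM) for the least squares solution of $AX+XB=C$ under box and eigenvalue constraints. They proved an ergodic $O(1/t)$ rate for a constant correction factor in $(0,2)$. In this paper, the correction factors are positive numbers of unrestricted size, chosen by a backtracking search. For every feasible problem with an invertible Sylvester operator and every sufficiently small penalty parameter, a small error $\zeta$ is reached within $(\log(1/\zeta))^{\kappa}$ ADMM steps, rejected trials included. The exponent $\kappa$ depends only on the matrix order. The same bound holds for singular operators if a small Tikhonov term is added and the penalty decreases with $\zeta$. Neither Lagrange multipliers nor strict complementarity are needed. The proof rests on a general result: in fixed dimension, gradient descent with adaptive step sizes and backtracking has polylogarithmic complexity on smooth convex functions. The exponent obtained is very large, so the result is of theoretical rather than practical interest.

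**Keywords:** Sylvester equation; alternating direction method of multipliers; correction factor; adaptive step size; convergence rate

**Mathematics Subject Classification:** 15A24, 65F30, 90C25

## 1. Introduction

The Sylvester equation

$$AX+XB=C \tag{1.1}$$

is a basic tool in control theory and model reduction. When the unknown must be symmetric, bounded and positive definite, one is led to the problem

$$\min\ F(X)=\tfrac12\|AX+XB-C\|^2\quad\text{s.t.}\quad X^T=X,\ \ L\le X\le U,\ \ \lambda_{\min}(X)\ge\varepsilon, \tag{1.2}$$

where $A,B,C,L,U\in R^{n\times n}$ and $\varepsilon>0$ are given. Yu, Peng, Tang and Peng [1] solve (1.2) by MSADMM, in which each ADMM step is followed by a correction with a factor $\gamma\in(0,2)$. Using a solution of the dual problem, they show that accumulation points are solutions [1, Theorem 4.1]. They also establish an $O(1/t)$ rate for the averaged iterates [1, Theorem 4.2]. The choice of $\gamma$ is left open [1, Remark 5.2].

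MSADMM is a form of relaxed Douglas–Rachford splitting [2,3], whose general worst-case rates are powers of $t$ and are known to be sharp [4,5]. Recent sharp bounds allow variable factors in a bounded interval [6]. Hölder error bounds give power rates for the iterates [7]. Local linear convergence is known for semidefinite programs under strict complementarity [8], although long slow phases can occur [9]. Without multipliers, qualitative convergence results are given in [10]. When one function is quadratic, momentum yields $O(1/t^2)$ under a restriction on the penalty [11]. A line search permits large factors while preserving convergence [12].

Long steps are better understood for gradient descent. A predetermined schedule gives $O(t^{-1.27})$ on smooth convex functions [13]. The work closest to ours is that of Davis, Drusvyatskiy and Jiang [14]. They combine short steps with long Polyak steps and obtain nearly linear convergence for sufficiently smooth functions with fourth-order growth and a constant-rank Hessian on the solution set.

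In this paper, we show that the choice of correction factors can make MSADMM converge faster than any power of $t$. After $t$ ADMM steps, the error is at most

$$\exp(-c\,t^{1/\kappa})$$

for all large $t$, with $c>0$ and $\kappa=\kappa(n)$. We assume that (1.2) is feasible, that the penalty is small, and that the search may return to stored iterates. If the Sylvester operator is singular, we also add a vanishing Tikhonov term. The main step is a polylogarithmic bound for gradient descent on every convex function with Lipschitz gradient in fixed dimension (Theorem 4.1). To our knowledge, such a bound was not previously known without growth or rank conditions.

Several ingredients come from earlier work. The interpretation of the splitting as a gradient method is due to Patrinos, Stella and Bemporad [11]; see also [15]. The long steps are those of Polyak [16], and alternating them with a return to the bottom of a valley is the idea used in [14]. Our counting of directions is in the spirit of Manselli and Pucci [17]. Recursions of polylogarithmic cost also appear in [18], where the query points may be placed freely.

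Our exponent is exponential in $n^2$. Cutting-plane methods have much better bounds, but they are not confined to the ADMM direction. The present result describes what the iteration of [1] itself can achieve.

Throughout, matrices and pairs of matrices carry the Frobenius inner product. We write $P_\Omega$ for the projection onto $\Omega$ and $\mathbb B(o,\rho)$ for a closed ball. The Sylvester operator is $\mathcal A(X)=AX+XB$, its adjoint is $\mathcal A^*$, and its smallest singular value is $\sigma$.

## 2. Preliminaries

In this section, $\varphi$ is a differentiable convex function on a Euclidean space of dimension $d$, and its gradient $g$ is $1$-Lipschitz. Given a level $w$, a move from $p$ to $p'=p-\gamma g(p)$ is called a *$w$-step* if

$$g(p)\ne0,\qquad 0<\gamma\le\frac{\varphi(p)-w}{\|g(p)\|^2}.$$

A $w'$-step with $w'\ge w$ is also a $w$-step.

**Lemma 2.1.** *A $w$-step satisfies $\varphi(p')\ge w$ and*

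$$\|p'-z\|^2\le\|p-z\|^2-\|p'-p\|^2\quad\text{whenever }\varphi(z)\le w. \tag{2.1}$$

*Moreover, any gradient step with $0<\gamma\le1$ decreases $\varphi$ by at least $\gamma\|g(p)\|^2/2$.*

*Proof.* Convexity gives $\varphi(p')\ge\varphi(p)-\gamma\|g(p)\|^2\ge w$. It also gives $\langle g(p),p-z\rangle\ge\varphi(p)-w\ge\gamma\|g(p)\|^2$, and (2.1) follows by expanding the square. The last assertion is the usual descent inequality. □

We fix the constants

$$\delta=\frac1{64},\qquad K=384,\qquad m=129^d. \tag{2.2}$$

**Lemma 2.2.** *A set of unit vectors with mutual distances at least $\delta$ has fewer than $m$ elements.*

*Proof.* The open balls of radius $\delta/2$ around these vectors are disjoint. They lie in $\mathbb B(0,1+\delta/2)$ and miss a neighborhood of the origin. Comparing volumes gives the result, since $1+2/\delta=129$. □

**Lemma 2.3.** [19, Corollary 2.6.7] *Let $f_1,f_2$ be continuous semialgebraic functions on a compact semialgebraic set, and assume that $f_2$ vanishes wherever $f_1$ does. Then $|f_2|\le c|f_1|^\theta$ for some $c>0$ and $\theta\in(0,1]$.*

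## 3. MSADMM with adaptive correction factors

Let

$$\Omega_1=\{Y:L\le Y\le U\},\qquad \Omega_2=\{Z:Z^T=Z,\ \lambda_{\min}(Z)\ge\varepsilon\},$$

and let $F_\tau(X)=F(X)+\frac\tau2\|X\|^2$ for $0\le\tau\le1$. For $\tau=0$, the following iteration is that of [1, Algorithm 3.2], except that $\gamma$ may be any positive number.

**Algorithm 3.1.** *One MSADMM iteration from $(Y,Z,M,N)$, with penalty $\alpha>0$.*

**Step 1.** ADMM step:

$$\begin{aligned}
\tilde X&=\arg\min_X\Big\{F_\tau(X)+\tfrac\alpha2\|X-Y-M/\alpha\|^2+\tfrac\alpha2\|X-Z-N/\alpha\|^2\Big\},\\
\tilde M&=M-\alpha(\tilde X-Y),\qquad \tilde N=N-\alpha(\tilde X-Z),\\
\tilde Y&=P_{\Omega_1}(\tilde X-\tilde M/\alpha),\qquad \tilde Z=P_{\Omega_2}(\tilde X-\tilde N/\alpha).
\end{aligned}$$

**Step 2.** Correction step: replace $(Y,Z,M,N)$ by

$$(1-\gamma)(Y,Z,M,N)+\gamma(\tilde Y,\tilde Z,\tilde M,\tilde N).$$

The ADMM step depends only on $S=(S_1,S_2)=(Y+M/\alpha,\ Z+N/\alpha)$. Put

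$$\tilde x=(\tilde X,\tilde X),\qquad \tilde y=(\tilde Y,\tilde Z),\qquad \mu=(\tilde M,\tilde N)/\alpha=S-\tilde x,\qquad R(S)=\tilde x-\tilde y.$$

Then the correction step is

$$S\ \longmapsto\ S-\gamma R(S). \tag{3.1}$$

We use the merit function

$$\Phi(S)=-\tfrac1\alpha F_\tau(\tilde X)+\langle\mu,R(S)\rangle-\tfrac12\|R(S)\|^2, \tag{3.2}$$

which is a negative multiple of the Douglas–Rachford envelope [11]. We also use the self-adjoint operator

$$\mathcal P(S)=\big(S_1-2\mathcal K(S_1+S_2),\ S_2-2\mathcal K(S_1+S_2)\big),\qquad \mathcal K=\alpha\big(\mathcal A^*\mathcal A+(\tau+2\alpha)I\big)^{-1}.$$

The restriction on the penalty is

$$6\alpha\le\sigma^2+\tau. \tag{3.3}$$

Under (3.3), Lemma 4.1 below shows that (3.1) is a gradient step for $\Phi$ in the inner product $\langle S,S'\rangle_{\mathcal P}=\langle S,\mathcal PS'\rangle$. We therefore describe the search for general $\varphi$ and $g$ as in Section 2. For MSADMM one takes

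$$\varphi=\Phi,\qquad g=R,\qquad d=2n^2,\qquad \text{with the norm }\|\cdot\|_{\mathcal P}. \tag{3.4}$$

One evaluation of $(\varphi,g)$ is then one ADMM step. Computing $\|R\|_{\mathcal P}$ takes one more solve with the operator of the $X$-subproblem.

A Polyak step is long only at a point where the gradient is small. The search finds such points by calling itself. It uses an integer $J\ge1$, specified in Algorithm 3.3, and $T=2^{14}J$.

**Algorithm 3.2.** *The procedure $\mathrm{Search}_r(p,w,h,V)$, for $0\le r\le m$ and $h,V>0$.*

For this call, a point $q$ is *low* if $\varphi(q)\le w+h$ and *flat* if $\|g(q)\|\le V$.

**Step 1.** If $r=0$, or if $p$ is low or flat, return $p$. Otherwise set $b=p$ and $v=\|g(p)\|$.

**Step 2.** Run one *phase*, consisting of at most $T$ *rounds* of (a)–(d).

(a) If $b$ is low or flat, return $b$. If $\|g(b)\|\le v/2$, go to Step 3.

(b) Record $b-\gamma g(b)$ as a candidate, where $\gamma=\min\{1,(\varphi(b)-w)/\|g(b)\|^2\}$.

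(c) For each $s=2^{-j}(\varphi(b)-w)$, $j=0,\dots,J$, make a *trial*. Set $q=b$ and $w'=\varphi(b)-s$, and repeat the following at most $64K^{2r}+1$ times:

1. Replace $q$ by $\mathrm{Search}_{r-1}(q,w',s/2,K^rv)$.
2. If $\|g(q)\|\le V$, return $q$ as the result of $\mathrm{Search}_r$.
3. If $\varphi(q)\le w'+s/2$, record $q$ as a candidate and end the trial.
4. Otherwise replace $q$ by $q-\dfrac{\varphi(q)-w'}{\|g(q)\|^2}\,g(q)$.

(d) Replace $b$ by a candidate $q$ of this round with the least value of $\varphi$ among those satisfying

$$\varphi(b)-\varphi(q)\ge\frac v{16}\|q-b\|. \tag{3.5}$$

**Step 3.** If $K^rv\le V$, or if $J+1$ phases have been run, return $b$. Otherwise halve $v$ and go to Step 2.

The point $p$ and the successive values of $b$ are called the *bases* of the call. A phase with $K^rv\le V$ is called *final*. The level $w$ is chosen by bisection.

**Algorithm 3.3.** *Adaptive method with inputs $x_0$, $D>0$ and $\eta>0$.*

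**Step 1.** Set $G=\|g(x_0)\|+2D$ and $\Theta=GD/\eta$. We require $\Theta\ge1$. Set

$$J=\big\lceil2\log_2\big(4\Theta(2K)^m\big)\big\rceil,\qquad x=x_0,\qquad \underline w=\varphi(x_0)-GD.$$

**Step 2.** Repeat $\lceil\log_2(2\Theta)\rceil$ times: set $w=(\underline w+\varphi(x))/2$ and compute $q=\mathrm{Search}_m(x_0,w,\eta,\eta/D)$. If $\varphi(q)\le w+\eta$, set $x=q$. Otherwise set $\underline w=w$.

**Step 3.** Output $x$.

Every new point is obtained from a stored point by one gradient step. In the setting (3.4), the output is therefore the last iterate of an ordinary MSADMM run with positive factors $\gamma_0,\gamma_1,\dots$. All bounds below also count the rejected trials.

## 4. Convergence analysis

We first relate $\Phi$ to problem (1.2), and then analyze the search.

When (1.2) is feasible, let $X^*$ be its solution of least norm. Under (3.3), let $X_\tau$ be the unique minimizer of $F_\tau$ on $\Omega_1\cap\Omega_2$, and put

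$$\Gamma(S)=\Phi(S)+F_\tau(X_\tau)/\alpha.$$

The convexity statement in the next lemma is the version of the observation in [11,15] that we need.

**Lemma 4.1.** *Assume (3.3). Then $\frac12I\preceq\mathcal P\preceq I$. The function $\Phi$ is convex, and in the inner product $\langle\cdot,\cdot\rangle_{\mathcal P}$ its gradient is $R$ and is $1$-Lipschitz. If (1.2) is feasible, then $\Gamma\ge0$ and*

$$\|\tilde X-X_\tau\|+\|\tilde X-\tilde Y\|+\|\tilde X-\tilde Z\|\le4\sqrt{\Gamma(S)}. \tag{4.1}$$

*Proof.* The operator $\mathcal P$ is the identity on pairs $(X,-X)$. On pairs $(X,X)$ its eigenvalues are $(\lambda-2\alpha)/(\lambda+2\alpha)$, where $\lambda\ge6\alpha$ ranges over the eigenvalues of $\mathcal A^*\mathcal A+\tau I$. This proves the bounds on $\mathcal P$.

Let $\Omega=\Omega_1\times\Omega_2$ and $W=\tilde x-\mu$, so that $\tilde y=P_\Omega(W)$. The maps $\mu$ and $W$ are affine in $S$, with linear parts $(I+\mathcal P)/2$ and $-\mathcal P$. The quadratic function

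$$e(S)=\min_X\Big\{\tfrac1\alpha F_\tau(X)+\tfrac12\|S-(X,X)\|^2\Big\}=\tfrac1\alpha F_\tau(\tilde X)+\tfrac12\|\mu\|^2$$

has gradient $\mu$. Since $\mu-R=\tilde y-W$, we have

$$\Phi=-\tfrac1\alpha F_\tau(\tilde X)+\tfrac12\|\mu\|^2-\tfrac12\operatorname{dist}^2(W,\Omega)=-e+\|\mu\|^2-\tfrac12\operatorname{dist}^2(W,\Omega). \tag{4.2}$$

Its Frobenius gradient is $-\mu+(I+\mathcal P)\mu+\mathcal P(W-\tilde y)=\mathcal PR$.

The Hessian of $-e+\|\mu\|^2$ is $\mathcal P(I+\mathcal P)/2$. Hence $\Phi$ is the sum of a quadratic with Hessian $\mathcal P(I-\mathcal P)/2\succeq0$ and the convex function

$$\tfrac12\|W\|^2-\tfrac12\operatorname{dist}^2(W,\Omega)=\max_{y\in\Omega}\big\{\langle W,y\rangle-\tfrac12\|y\|^2\big\}.$$

Similarly, $\frac12\|S\|_{\mathcal P}^2-\Phi$ is the sum of a quadratic with that same Hessian and $\frac12\operatorname{dist}^2(W,\Omega)$. Both functions are convex, which gives the Lipschitz assertion [20, Theorem 2.1.5].

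In (4.2), bound the distance by $\|W-(X_\tau,X_\tau)\|$ and use $\nabla F_\tau(\tilde X)=\tilde M+\tilde N$. We obtain

$$\alpha\Phi(S)\ge-F_\tau(\tilde X)+\langle\nabla F_\tau(\tilde X),\tilde X-X_\tau\rangle-\alpha\|\tilde X-X_\tau\|^2.$$

Since $F_\tau$ is $6\alpha$-strongly convex, it follows that $\Gamma(S)\ge2\|\tilde X-X_\tau\|^2$. The descent inequality now gives

$$\Gamma(S)\ge\Gamma(S)-\Gamma(S-R(S))\ge\tfrac12\|R(S)\|_{\mathcal P}^2\ge\tfrac14\|R(S)\|^2. \tag{4.3}$$

These two estimates imply (4.1), because $1/\sqrt2+2\sqrt2<4$. □

**Lemma 4.2.** *Assume that (1.2) is feasible. There are constants $c_0,p_0>0$, depending only on the data of (1.2), with the following property. Whenever (3.3) holds and $0<\eta\le1$, we have $\Gamma(0)\le c_0/\alpha$, and there is a point $S$ with*

$$\Gamma(S)\le\eta,\qquad \|S\|\le\big(c_0(1+1/\alpha)/\eta\big)^{p_0}.$$

*Proof.* At $S=0$ we have $\alpha\|\tilde X\|^2\le F(0)$ and $\mu=-\tilde x$. Thus (4.2) gives $\Phi(0)\le F(0)/\alpha$. Since $\Omega_1$ is bounded and $\tau\le1$, we get $\Gamma(0)\le c_1/\alpha$ for a constant $c_1>0$.

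Let $0<\rho\le1$ and $\lambda=\alpha\rho^2/(4c_1)$, and let $S$ minimize $\Gamma+\frac\lambda2\|\cdot\|_{\mathcal P}^2$. Then $R(S)=-\lambda S$ and $\lambda\|S\|^2\le4\Gamma(0)$. Therefore

$$\|S\|\le\frac{4c_1}{\alpha\rho},\qquad \|R(S)\|\le\rho.$$

Moreover, $\langle\mu,R(S)\rangle=\langle S-\tilde x,R(S)\rangle\le\|\tilde x\|\rho$.

The matrix $\tilde X$ is within distance $\rho\le1$ of both $\Omega_1$ and $\Omega_2$. Lemma 2.3, applied on $\{X:\operatorname{dist}(X,\Omega_1)\le1\}$, gives $\operatorname{dist}(\tilde X,\Omega_1\cap\Omega_2)\le c_2\rho^\theta$. The functions $F_\tau$ are Lipschitz on this set, uniformly in $\tau$. Hence, by (3.2),

$$\Gamma(S)\le\frac{F_\tau(X_\tau)-F_\tau(\tilde X)}\alpha+\|\tilde x\|\rho\le c_3(1+1/\alpha)\rho^\theta$$

for a constant $c_3\ge1$. Choose $\rho$ so that the right-hand side equals $\eta$. □

We now return to a general function $\varphi$ as in Section 2.

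**Lemma 4.3.** *Every call $\mathrm{Search}_r(p,w,h,V)$ is well defined and has the following properties.*

*(i) Every point it generates, including those in nested calls, is reached from $p$ by $w$-steps.*

*(ii) Every phase has $v>V/(2K^r)$. If $b$ is a base in a phase with parameter $v$ and $y$ is an earlier base, then*

$$\|y-b\|\le16\big(\varphi(y)-\varphi(b)\big)/v.$$

*(iii) Every completed round decreases $\varphi(b)$ by at least $\min\{v^2/8,h/2\}$.*

*(iv) The number $\nu_r$ of new points satisfies $\nu_r+1\le(2^{23}K^{2m}J^3)^r$.*

*Proof.* When (b) is reached, $\|g(b)\|>v/2$ and $\varphi(b)-w>h$. By Lemma 2.1, the candidate in (b) satisfies (3.5) and gives the decrease in (iii). In particular, (d) is well defined. The Polyak step in (c) is taken only when $g(q)\ne0$ and $\varphi(q)>w'$.

Assertion (i) follows by induction on $r$, since $w'\ge w$. The first phase has $v>V$, and $v$ is halved only while $K^rv>V$. Summing (3.5) then proves (ii). Finally, we may take $\nu_0=0$, and worst-case counts satisfy

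$$\nu_r\le(J+1)T\big[1+(J+1)(64K^{2r}+1)(\nu_{r-1}+1)\big].$$

This gives $\nu_r+1\le2^{23}K^{2r}J^3(\nu_{r-1}+1)$ and hence (iv). □

It remains to show that recursion depth $m$ is sufficient. The reason is that each level of the recursion supplies a new direction in which $\varphi$ increases slowly, and Lemma 2.2 limits the number of such directions.

For a level $w$, a point $y$ with $\varphi(y)\ge w$, and $v>0$, define

$$\Psi_v(y)=\max_q\big\{\varphi(y)-\max\{\varphi(q),w\}-v\|q-y\|\big\}.$$

The maximum is attained and lies in $[0,\varphi(y)-w]$. It is nonincreasing in $v$, and it is zero when $\|g(y)\|\le v$.

A unit vector $u$ is called *$(\mathbb B,w,a)$-gentle*, where $\mathbb B$ is a ball, if the following holds. For every $q\in\mathbb B$ with $\varphi(q)\ge w$ and every $0<\lambda\le\operatorname{diam}\mathbb B$, there is a point $q'$ with

$$\|q'-q-\lambda u\|\le\delta\lambda,\qquad \varphi(q')\le\varphi(q)+a\lambda.$$

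This property is preserved when $\mathbb B$ is replaced by a ball contained in it, or when $w$ or $a$ is increased.

**Lemma 4.4.** *Let $y,b\in\mathbb B(o,\rho)$ satisfy $\varphi(b)\ge w$ and $H=\varphi(y)-\varphi(b)>0$. Put $\ell=\|y-b\|$ and $u=(y-b)/\ell$, and assume*

$$\ell\le16H/v,\qquad \Psi_v(y)\le H/4.$$

*Then:*

*(i) $H/v\le4\ell/3$ and $\mathbb B(b,\delta\ell)\subset\mathbb B(o,2\rho)$;*

*(ii) $u$ is $(\mathbb B(b,\delta\ell),w',3v)$-gentle for every $w'\ge\varphi(b)-H$;*

*(iii) $\|u-u'\|\ge\delta$ for every $(\mathbb B(o,2\rho),w,\delta v)$-gentle vector $u'$.*

*Proof.* Taking $q=b$ in the definition of $\Psi_v(y)$ gives $H-v\ell\le H/4$. Together with $\ell\le2\rho$, this proves (i).

For (ii), let $\|q-b\|\le\delta\ell$, $\varphi(q)\ge w'$ and $0<\lambda\le2\delta\ell$. Set $q'=q+(\lambda/\ell)(y-q)$. Then

$$\|q'-q-\lambda u\|=(\lambda/\ell)\|b-q\|\le\delta\lambda.$$

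Convexity and (i) give $\varphi(q')-\varphi(q)\le2H\lambda/\ell\le3v\lambda$.

For (iii), apply the gentleness of $u'$ at $q=b$ with $\lambda=\ell$. The resulting point satisfies

$$\varphi(q')\le\varphi(b)+\delta v\ell\le\varphi(b)+H/4.$$

Thus $H/4\ge\Psi_v(y)\ge3H/4-v\|y-q'\|$, and so

$$2\delta\ell\le\frac H{2v}\le\|y-q'\|\le\ell\|u-u'\|+\delta\ell.\qquad\square$$

**Lemma 4.5.** *Let $G,\Theta,J$ be as in Algorithm 3.3. If some $z\in\mathbb B(x_0,D)$ satisfies $\varphi(z)\le w_0$, then $\mathrm{Search}_m(x_0,w_0,\eta,\eta/D)$ returns a point $q$ with $\varphi(q)\le w_0+\eta$.*

*Proof.* By Lemmas 2.1 and 4.3(i), every point $q$ generated in this computation lies in $\mathbb B(z,D)$. Consequently,

$$\|g(q)\|\le G,\qquad \varphi(q)-w_0\le\|g(q)\|D\le GD. \tag{4.24}$$

In particular, a point that is flat for the outermost call is also low for it.

All nested calls have level at least $w_0$. The ratio $V/(2K^r)$ increases on passing to a nested call, because $Kv/2>v>V/(2K^r)$. Thus every phase of every call has

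$$v>v_*:=\frac{\eta}{2DK^m}.$$

Put $\eta_r=4^{r-m}\eta/(16\Theta K^{2m})$. Using $2D^2\le GD=\Theta\eta$ and the definition of $J$, we obtain

$$\eta_r\le v_*^2/8\quad(0\le r\le m),\qquad GD/\eta_0\le2^J,\qquad G/v_*\le2^J. \tag{4.5}$$

We prove the following claim by induction on $r$.

*Claim.* Suppose a call $\mathrm{Search}_r(p,w,h,V)$ in this computation satisfies:

- (H1) $h\ge2\eta_r$;
- (H2) its bases lie in a ball $\mathbb B(o,\rho)$;
- (H3) there are $m-r$ unit vectors, with mutual distances at least $\delta$, that are $(\mathbb B(o,2\rho),w,\delta V/(2K^r))$-gentle.

Then the call returns a flat point or a low base.

The outermost call satisfies these hypotheses with the ball $\mathbb B(z,D)$ and no vectors, so the claim implies the lemma. For $r=0$, hypothesis (H3) is impossible by Lemma 2.2.

Let $r\ge1$. A return in Step 1 or Step 2 gives the required point, so suppose that neither occurs. By Lemma 4.3(iii), (H1) and (4.5), each round decreases $\varphi(b)$ by at least $\eta_r$. Also, $v$ is halved fewer than $J$ times, so a final phase is reached.

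Call an earlier base $y$ a *reference* for $(b,v)$ if

$$H=\varphi(y)-\varphi(b)>0,\qquad \Psi_v(y)\le H/4.$$

For fixed $v$, a reference remains a reference as $\varphi(b)$ decreases. Call a phase *ready* if, at its start, either $\|g(b)\|\le v$ or a reference exists. The first phase is ready. We will show that a ready nonfinal phase is followed by a ready phase, and that a ready final phase leads to a contradiction.

If a phase ends early because $\|g(b)\|\le v/2$, then the next phase is ready. This cannot happen in a final phase, since $b$ would be flat.

Consider therefore a ready phase that completes all $T$ rounds. Denote its bases by $b_1,\dots,b_{T+1}$, and put $e_k=\varphi(b_k)-\varphi(b_{k+1})$. There is a single base $y$ that is a reference for $(b_k,v)$ for all $k\ge2$. Indeed, if $\|g(b_1)\|\le v$ we take $y=b_1$, and otherwise we take the given reference. For $2\le k\le T$, set $H_k=\varphi(y)-\varphi(b_k)$ and

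$$\beta_k=\begin{cases}\min\{\delta H_k/32,\ \Psi_{v/4}(b_k)\},&\text{in a nonfinal phase},\\[2pt] \min\{\delta H_k/32,\ \varphi(b_k)-w\},&\text{in a final phase}.\end{cases}$$

*Progress in one round.* We show that

$$e_k\ge\beta_k/4. \tag{4.6}$$

This is clear if $\beta_k<2\eta_r$. Otherwise, (4.5) shows that one of the trials has $\beta_k/2<s\le\beta_k$. Fix this trial, and write $b=b_k$, $w'=\varphi(b)-s$ and $\ell=\|y-b\|$.

We first observe that any call made directly by this trial satisfies (H1)–(H3), provided its bases lie in $\mathbb B(b,8s/v)$. Hypothesis (H1) holds because $s/2>\eta_r/2=2\eta_{r-1}$. Lemma 4.4 applies by Lemma 4.3(ii), and gives

$$8s/v\le\delta H_k/(4v)\le\delta\ell/3.$$

Thus (H2) holds with the ball $\mathbb B(b,\delta\ell/2)$. Now adjoin $(y-b)/\ell$ to the $m-r$ vectors in (H3). By Lemma 4.4, the resulting $m-r+1$ vectors have mutual distances at least $\delta$ and are $(\mathbb B(b,\delta\ell),w',3v)$-gentle. This is (H3) for the nested call, since

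$$\frac{\delta K^rv}{2K^{r-1}}=3v.$$

Suppose the phase is nonfinal. Since $\Psi_{v/4}(b)\ge s$, there is a point $z_1$ with

$$E:=\varphi(b)-\max\{\varphi(z_1),w\}\ge s+\tfrac v4\|z_1-b\|.$$

By convexity, $z_2=b+(s/E)(z_1-b)$ satisfies $\varphi(z_2)\le w'$ and $\|z_2-b\|\le4s/v$. All points of the trial are reached from $b$ by $w'$-steps. They therefore lie in $\mathbb B(z_2,4s/v)\subset\mathbb B(b,8s/v)$, and the induction hypothesis applies to every call made directly by the trial.

Unless such a call yields a candidate, it returns a point with $\|g(q)\|\le K^rv$ and $\varphi(q)-w'>s/2$. The following Polyak step then has length greater than $s/(2K^rv)$. By (2.1), there are at most $64K^{2r}$ such steps. The trial thus produces a candidate with

$$\varphi(b)-\varphi(q)\ge s/2,\qquad \|q-b\|\le8s/v.$$

This candidate satisfies (3.5), and (4.6) follows.

Suppose instead that the phase is final. Consider the first call of the trial, which starts at $b$. Its phases have parameters greater than $Kv/2$. By Lemma 4.3(ii), each of its bases $q$ satisfies

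$$\|q-b\|\le\frac{32(\varphi(b)-\varphi(q))}{Kv}\le\frac{8s}v, \tag{4.7}$$

where we used $\varphi(q)\ge w'$. The induction hypothesis applies to this call. It cannot return a point with $\|g(q)\|\le K^rv\le V$, since that would cause a return in Step 2. It therefore returns a base with $\varphi(b)-\varphi(q)\ge s/2$. By (4.7), this candidate satisfies (3.5), and (4.6) follows again.

*Counting the rounds.* Suppose that the phase is final, or that it is nonfinal and the next phase is not ready. Define

$$\Sigma_k=\begin{cases}\varphi(b_k)-\varphi(b_{T+1}),&\text{in the nonfinal case},\\ \varphi(b_k)-w,&\text{in the final case}.\end{cases}$$

In the nonfinal case, no $b_k$ with $k\le T$ is a reference for $(b_{T+1},v/2)$. Hence $\Psi_{v/4}(b_k)\ge\Psi_{v/2}(b_k)>\Sigma_k/4$. In both cases, (4.6) shows that each round with $2\le k<T$ satisfies

$$H_{k+1}\ge(1+2^{-13})H_k\qquad\text{or}\qquad \Sigma_{k+1}\le\tfrac{15}{16}\Sigma_k.$$

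For $2\le k\le T$, the sequence $H_k$ increases, the sequence $\Sigma_k$ decreases, and both lie in $[\eta_0,GD]$. By (4.5), the first alternative occurs at most $2^{13}J$ times and the second at most $16J$ times. Thus $T-2\le(2^{13}+16)J$, contrary to $T=2^{14}J$.

It follows that every phase is ready and that the final phase cannot be completed. This contradiction proves the claim. □

**Theorem 4.1.** *Let $\varphi$ be a convex function with $1$-Lipschitz gradient on a Euclidean space of dimension $d$, and let $\Theta=(\|g(x_0)\|+2D)D/\eta\ge1$. Algorithm 3.3 outputs a point $x$ with*

$$\varphi(x)\le\min_{\mathbb B(x_0,D)}\varphi+3\eta$$

*after at most*

$$\big(c_d\log(2\Theta)\big)^{3m+1}$$

*evaluations of $(\varphi,g)$. Here $m=129^d$, and $c_d$ depends only on $d$.*

*Proof.* Let $\varphi_D$ be the minimum over the ball. Initially $\underline w\le\varphi_D$ by convexity. If a test gives $\varphi(q)>w+\eta$, then Lemma 4.5 implies $w<\varphi_D$. Hence $\underline w\le\varphi_D$ throughout.

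Each test changes the difference $\Delta=\varphi(x)-\underline w$ to at most $\Delta/2+\eta$. Since initially $\Delta=\Theta\eta$, its final value is at most $3\eta$. The evaluation bound follows from Lemma 4.3(iv), because $J$ is at most a dimension-dependent multiple of $\log(2\Theta)$. □

We now apply Algorithm 3.3 in the setting (3.4), starting at $S_0=(Y_0+M_0/\alpha,\ Z_0+N_0/\alpha)$. From here on, $m=129^{2n^2}$. At the output point, we measure the error by

$$\mathrm{Err}=\|\tilde X-X^*\|+\|\tilde X-\tilde Y\|+\|\tilde X-\tilde Z\|.$$

When multipliers exist, the bound is explicit and depends only logarithmically on the initial distance.

**Theorem 4.2.** *Assume that $\mathcal A$ is invertible, $\tau=0$ and $0<\alpha\le\sigma^2/6$. Assume that (1.2) has a solution $X^*$ with multipliers $M^*,N^*$, that is,*

$$\nabla F(X^*)=M^*+N^*,\qquad X^*=P_{\Omega_1}(X^*-M^*/\alpha)=P_{\Omega_2}(X^*-N^*/\alpha).$$

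*Put $S^*=(X^*+M^*/\alpha,\ X^*+N^*/\alpha)$. Let $D\ge\|S_0-S^*\|$, $0<\zeta\le D$ and $\eta=\zeta^2/256$. Then Algorithm 3.3 achieves $\mathrm{Err}\le\zeta$ within*

$$\big(c_n'\log(2D/\zeta)\big)^{3m+1}$$

*ADMM steps, where $c_n'$ depends only on $n$.*

*Proof.* At $S^*$ we have $\tilde X=X^*$, $R=0$ and $\Gamma=0$. Moreover, $\|S_0-S^*\|_{\mathcal P}\le D$. Thus $2D\le G\le3D$ and $1\le\Theta\le768D^2/\zeta^2$. Theorem 4.1 gives $\Gamma\le3\eta$ at the output, and (4.1) completes the proof. □

Our main theorem requires only feasibility of the problem.

**Theorem 4.3.** *Assume that (1.2) is feasible, and fix any initial matrices $Y_0,Z_0,M_0,N_0$. For a tolerance $\zeta\in(0,1)$, set*

$$\Lambda=\log(1/\zeta),\qquad \eta=\zeta^2/256,\qquad D=\exp(\Lambda^3).$$

*Choose the remaining parameters in one of the following ways:*

*(a) if $\mathcal A$ is invertible, take $\tau=0$ and any fixed $\alpha\in(0,\sigma^2/6]$;*

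*(b) for arbitrary $A$ and $B$, take $\tau=\exp(-\Lambda^2)$ and $\alpha=\tau/6$.*

*Then, for all sufficiently small $\zeta$, Algorithm 3.3 achieves $\mathrm{Err}\le\zeta$ within*

$$\big(\log(1/\zeta)\big)^{\kappa},\qquad \kappa=9m+4,$$

*ADMM steps.*

*Proof.* Both choices satisfy (3.3). By Lemma 4.2, there is a point $S$ with $\Gamma(S)\le\eta$ and $\|S\|\le\exp(O(\Lambda^2))$. The same bound holds for $\|S_0\|$. By (4.3) and the Lipschitz property, it also holds for $\|R(S_0)\|_{\mathcal P}$.

For small $\zeta$ we therefore have $\|S-S_0\|_{\mathcal P}\le D$, $G\le3D$ and $\log(2\Theta)=O(\Lambda^3)$. Theorem 4.1 gives $\Gamma\le4\eta$ at the output after $O(\Lambda^{9m+3})$ ADMM steps. This count is at most $\Lambda^{9m+4}$ for small $\zeta$. By (4.1),

$$\mathrm{Err}\le\zeta/2+\|X_\tau-X^*\|.$$

In case (a), the last term is zero.

In case (b), the inequality $F_\tau(X_\tau)\le F_\tau(X^*)$ gives $\|X_\tau\|\le\|X^*\|$ and $F(X_\tau)\to F(X^*)$ as $\tau\downarrow0$. Hence $X_\tau\to X^*$. For $\tau>0$, the map $\tau\mapsto X_\tau$ is continuous, being the unique minimizer of a jointly continuous function on a fixed compact set. Therefore $\|X_\tau-X^*\|$, extended by zero at $\tau=0$, is continuous and semialgebraic on $[0,1]$. Lemma 2.3 gives

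$$\|X_\tau-X^*\|\le c\tau^\theta=c\exp(-\theta\Lambda^2)\le\zeta/2$$

for small $\zeta$. □

**Corollary 4.1.** *Under the assumptions of Theorem 4.3, run Algorithm 3.3 successively with $\zeta=\exp(-2^j)$, $j=1,2,\dots$. There is $c>0$ such that, after a total of $t$ ADMM steps, the most recent output satisfies*

$$\mathrm{Err}+|F(\tilde X)-F(X^*)|\le\exp(-c\,t^{1/\kappa})$$

*for all sufficiently large $t$.*

*Proof.* The first $j$ runs take $O(2^{j\kappa})$ steps in total. The last completed run therefore has $2^j\ge c't^{1/\kappa}$ for some $c'>0$. Now use Theorem 4.3 and the local Lipschitz continuity of $F$. □

## 5. An example

The following example shows that no bounded sequence of correction factors can make the MSADMM iterates converge at such a rate on all feasible problems, even when $n=2$ and $\mathcal A$ is the identity.

**Example 5.1.** Let $\varepsilon=1$, $A=I_2$, $B=0$ and

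$$C=U=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad L=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$

The only feasible matrix is $X^*=\operatorname{diag}(1,2)$. We show that, for $\tau=0$, any $\alpha>0$, any initial point and any bounded sequence of positive factors,

$$\sum_{k=0}^\infty\|R(S_k)\|=\infty. \tag{5.1}$$

Otherwise, (3.1) implies that $S_k$ converges to a point $S$ with $R(S)=0$. At this point, $\tilde X=\tilde Y=\tilde Z=X^*$ and $\tilde M+\tilde N=X^*-C$. The off-diagonal box constraints are inactive, so $\tilde M_{12}=\tilde M_{21}=0$ and $\tilde N_{12}=\tilde N_{21}=-1$.

The projection onto $\Omega_2$ gives $\langle\tilde N,Z-X^*\rangle\ge0$ for all $Z\in\Omega_2$. Taking $Z=I_2+(s,1)^T(s,1)$ yields $\tilde N_{11}s^2-2s\ge0$, which fails for small $s>0$. This proves (5.1).

Thus the residuals are not $O(k^{-1-c})$ for any $c>0$. For factors in $(0,2)$ they are nonincreasing, because $R$ is firmly nonexpansive [2], so selecting the best iterate does not help. In contrast, Theorem 4.3(a) applies to this example for every $\alpha\le1/6$.

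**Remark 5.1.** Some dependence on the dimension in Theorem 4.1 is unavoidable. When $d\ge2t+1$, a method that moves in the span of its gradients has worst-case error of order at least $D^2/t^2$ after $t$ steps [20, Theorem 2.1.7]. We do not claim that the exponent $3\cdot129^d+1$ is close to optimal.

## 6. Conclusions

This paper has examined how much MSADMM can gain from the choice of its correction factors. With backtracking and a sufficiently small penalty, the $O(1/t)$ rate of [1] is replaced by $\exp(-ct^{1/\kappa})$ for every feasible problem with an invertible Sylvester operator. Singular operators are covered by a vanishing Tikhonov term and penalty (Theorem 4.3 and Corollary 4.1). The underlying result holds for all convex functions with Lipschitz gradient in fixed dimension (Theorem 4.1).

The search is not proposed as a practical solver, and no numerical experiments are reported. It remains open whether the exponent can be made polynomial in $n$, whether backtracking can be avoided, and whether the restriction (3.3) on the penalty can be removed.
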